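\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\Bin}{\mathrm{Bin}}

\title{The capacity of quadratic energies in the stroke--concept model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the stroke--concept model of Heydenreich, Hirsch and L\"owe, a pattern on $N$ sites is the union of $L$ out of $M$ random sparse strokes. We ask how many random patterns of this kind can be stored without a nonlinear hidden layer, that is, as strict local minima of a quadratic energy with optimally chosen couplings. Let the strokes have density $p=d\log N/N$ with $d\ge1$. For $L=N^{\ell+o(1)}$ and $M=N^{\gamma+o(1)}$ with $0<\ell<1<\gamma$, $\gamma\ne d$ and $MLp^2\to u\in[0,\infty]$, we determine the exact exponent of this capacity. Beyond an explicit value $u_c$ it equals $2-\ell$, which is Gardner's value for unstructured patterns of the same density. Below $u_c$ it is strictly larger, and for $\gamma<d$ it diverges as $u\to0$. The impossibility results hold for all real couplings, symmetric or not. For fixed $L$ we locate the transition at $\gamma=2$, under the weaker requirement that the mean number of unstable sites per pattern vanishes.
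\end{abstract}

\maketitle

\section{Introduction}

An associative memory keeps its patterns as stable states of a retrieval dynamics. In Hopfield's model \cite{Hop} these are the local minima of a quadratic energy on $N$ binary neurons. For independent patterns, the limits of such energies are well understood. Even optimal couplings store only order $N$ unbiased patterns \cite{Cover}, and for patterns with a small density $f$ of active neurons Gardner's formula gives order $N/(f\log(1/f))$ \cite{Gardner}. Nonlinear hidden units are one way of going further \cite{KH}.

Heydenreich, Hirsch and L\"owe \cite{HHL} recently proposed a model of structured data. Each pattern, called a \emph{concept}, is a union of $L$ \emph{strokes} from a dictionary of $M$ random sparse sets. Their network detects strokes in a first nonlinear layer and concepts in a second. For fixed $L$ and a large enough polynomial $M$, it retrieves a given concept among any polynomial number of them. They also point out that every hierarchy with quadratic hidden potentials, however deep, reduces to a quadratic energy on the visible units, and they take the linear Hopfield capacity as the benchmark for that class.

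This benchmark refers to dense independent patterns, so it does not tell us what the nonlinear layers achieve on concepts. The question of this paper is therefore: \emph{How many concepts can the best quadratic energy store?} An answer needs a construction that exploits the shared strokes, and a lower bound on the error of all possible couplings.

Several earlier works are close to this question. Sparse independent patterns under prescribed learning rules are analysed in \cite{Will,GHLV,DAB} and, with higher-order interactions, in \cite{LV}. Kalaj et al.\ \cite{Kalaj} found by replica calculations and simulations that Hebbian couplings can stabilise unseen mixtures of dense random features. Lower bounds for a single threshold unit are known for worst-case recognition of two-level concepts \cite{LM} and for worst-case readout of additively superposed features \cite{GKP}; see also \cite{Li} for sharp dimension thresholds in the additive setting. We are not aware of an earlier determination of the optimal capacity for unions of random strokes.

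Our findings are as follows. Let the strokes have density $p=d\log N/N$ with $d\ge1$, the choice in \cite{HHL} being $d=1$. Let $L=N^{\ell+o(1)}$ and $M=N^{\gamma+o(1)}$ with $0<\ell<1<\gamma$, and suppose that $MLp^2\to u$. We show that the capacity is $N^{r^*+o(1)}$, where
\[
r^*=1+a(u)\quad\text{if }\gamma<d,\qquad r^*=1+\min\{a(u),\gamma-\ell\}\quad\text{if }\gamma>d .
\]
The function $a$ is explicit. It falls continuously from $a(0)=\infty$ to the value $1-\ell$, which it reaches at a finite point $u_c$. If $a(u)>1$, a quadratic energy stabilises all but a vanishing fraction of any polynomial number of concepts, so that no hidden layer is needed for this task. If $u\ge u_c$ and the number of concepts exceeds the capacity by a power of $N$, every quadratic energy leaves $N^{\ell-o(1)}$ unstable sites per concept on average. This is the same exponent as for a network without any couplings, whereas one nonlinear stroke layer leaves $o(1)$.

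\medskip
\paragraph{\bf Organisation.} Section 2 describes the model. Section 3 states the results for growing $L$, and Section 4 proves them. Section 5 treats fixed $L$.

\section{Model and Quadratic Energies}

\subsection{Strokes and concepts}
Fix $d\ge1$ and write
\[
n=\log N,\qquad p=\frac{dn}{N},\qquad D=Np=dn,\qquad m=Mp .
\]
The \emph{dictionary} consists of strokes $\xi^1,\dots,\xi^M\in\{0,1\}^N$ with i.i.d.\ Bernoulli$(p)$ entries. We identify a binary vector with its set of active \emph{sites}. Thus a stroke has about $D$ sites and a site lies in $m$ strokes on average. The \emph{cue} of a set $S$ of strokes is $\eta(S)=\bigcup_{\mu\in S}\xi^\mu$. The concepts $S_1,\dots,S_P$ are i.i.d.\ uniform $L$-subsets of $\{1,\dots,M\}$, independent of the dictionary. We write $\QQ$ for the law of one such subset $S$, the dictionary being held fixed, and abbreviate $\eta=\eta(S)$.

\subsection{Stability}
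A \emph{network} is a real $N\times N$ matrix $J$ with zero diagonal, together with thresholds $\theta\in\mathbb R^N$. Its fields are $g_i(x)=\sum_jJ_{ij}x_j-\theta_i$. Site $i$ is \emph{stable} at $x\in\{0,1\}^N$ if
\begin{equation}\label{eq:stable}
(2x_i-1)g_i(x)>0 .
\end{equation}
Up to a constant, every quadratic energy on $\{0,1\}^N$ equals $-\frac12\sum_{i,j}J_{ij}x_ix_j+\sum_i\theta_ix_i$ for a network with symmetric $J$. Condition \eqref{eq:stable} then says that flipping site $i$ raises the energy, and we use this as the definition of stability for other energies as well. Our object of study is
\[
Z_P=\min_{\text{symmetric networks}}\ \frac1P\sum_{\alpha=1}^P\#\{i: i\text{ is unstable at }\eta(S_\alpha)\}.
\]
The network may depend on both the dictionary and the concepts. In particular, $Z_P=0$ if and only if some quadratic energy has all cues as strict local minima. Storage is meant in this sense throughout, and other states may be stable too.

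\subsection{Heuristic picture}
Call two sites neighbours if they share a stroke. When $MLp^2\approx u$, a cue covers about Poisson$(uD)$ neighbours of $i$ by accident. With probability about $Lp$ it contains a stroke through $i$, which brings $D$ further neighbours. A neuron that counts its active neighbours therefore makes false positives and false negatives at rates given by two Poisson tails. It also has about $N$ adjustable couplings, which should suffice to repair about $N$ mistakes. This suggests that the capacity is $N$ divided by the error rate of the counting rule. The main difficulty is to show that no other real weights have a smaller error exponent.

\section{Results for concepts of growing size}\label{sec:results}

\subsection{Setup and notation}
In Sections \ref{sec:results} and \ref{sec:proofs} we assume that
\begin{equation}\label{eq:A}
L=N^{\ell+o(1)},\quad M=N^{\gamma+o(1)},\quad P=N^{r+o(1)},\quad MLp^2\to u\in[0,\infty],
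\end{equation}
with constants $0<\ell<1<\gamma$ and $r>0$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. It holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $N$.

Let $\Lambda(t,u)=t\log(t/u)-t+u$ be the Poisson rate function. For $0<u<\infty$ define
\begin{equation}\label{eq:a}
a(u)=\min_{s\ge0}\ \max\bigl\{d\Lambda(s+1,u),\ 1-\ell+d\Lambda(s,u)\bigr\},
\end{equation}
and put $a(0)=\infty$ and $a(\infty)=1-\ell$. The function $a$ is continuous, and it is nonincreasing because $\Lambda(t+c,u+c)\le\Lambda(t,u)$ for $c\ge0$. We have $a(u)=1-\ell$ exactly when $u\ge u_c$, where $u_c$ is the unique solution of
\[
(1+u_c)\log(1+1/u_c)=1+\frac{1-\ell}{d}.
\]

\subsection{The capacity exponent}
We begin with the lower bound on which the impossibility results rest. Let
\[
\varepsilon_i=\min_{\text{networks}}\QQ\bigl(i\text{ is unstable at }\eta\bigr),
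\]
where no symmetry is required. This is a function of the dictionary.

\begin{proposition}[Error of a single neuron]\label{prop:site}
Assume \eqref{eq:A} with $u\in(0,\infty]$. For every $\delta>0$ and every fixed site $i$, we have $\varepsilon_i\ge N^{-a(u)-\delta}$ w.h.p.
\end{proposition}

Together with a matching construction, this leads to our main result.

\begin{theorem}[Storing all concepts]\label{thm:all}
Assume \eqref{eq:A} and $\gamma\ne d$. Put
\[
r^*=\begin{cases}1+a(u),&\gamma<d,\\ 1+\min\{a(u),\gamma-\ell\},&\gamma>d.\end{cases}
\]
\begin{itemize}
\item[(i)] If $r<r^*$, then $Z_P=0$ w.h.p. Moreover, for some constant $c>0$ the symmetric network can be chosen so that one parallel update $x_i\mapsto\mathbf 1\{g_i(x)>0\}$ restores every cue from any $c\log N$ flipped sites.
\item[(ii)] If $r>r^*$, then $Z_P>0$ w.h.p., even if asymmetric networks are allowed.
\end{itemize}
\end{theorem}

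For example, take $d=1$, $\ell=1/2$ and $0<u<\infty$, so that $\gamma=3/2$. Then $r^*=2$ up to $u\approx0.159$. After that $r^*$ decreases, and it stays at $3/2$ from $u_c\approx0.716$ onwards.

The term $\gamma-\ell$ is caused by strokes with a single site, which exist when $\gamma>d$. Few concepts contain such a stroke, and the term disappears if we only ask for a vanishing mean number of errors.

\begin{theorem}[Mean number of unstable sites]\label{thm:mean}
Assume \eqref{eq:A}.
\begin{itemize}
\item[(i)] If $a(u)>1$ or $r<1+a(u)$, then $Z_P\to0$ in probability.
\item[(ii)] If $a(u)<1$ and $r>1+a(u)$, then $Z_P=N^{1-a(u)+o(1)}$ w.h.p., even if asymmetric networks are allowed.
\end{itemize}
\end{theorem}

In this weaker sense, the capacity exponent rises from $2-\ell$ to $2$ as $u$ decreases, and then jumps to infinity.

\subsection{A nonlinear stroke layer as a benchmark}\label{sec:bench}
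Fix $\lambda<d$ with $\lambda>\max\{\ell,1-\ell\}$, and also with $\lambda>\gamma$ if $\gamma<d$. Then fix $\kappa\in(0,1)$ so small that $d\Lambda(\kappa,1)>\lambda$. Call a stroke \emph{light} if it has at most $\kappa D$ sites. With $\Phi(z)=\max\{z,0\}$, consider
\begin{equation}\label{eq:hidden}
E(x)=\frac12\sum_ix_i^2-\sum_{\mu\text{ not light}}\Phi\bigl(\langle\xi^\mu,x\rangle-|\xi^\mu|+1\bigr).
\end{equation}
This is an effective energy of the type \cite[(3.2)]{HHL}, with a bias for each hidden unit. That threshold-like hidden units can store combinations of features is known \cite{HHL,SKL}, and we record the following only for comparison.

\begin{proposition}\label{prop:hidden}
Assume \eqref{eq:A}. For the energy \eqref{eq:hidden}, the mean number of unstable sites per cue tends to zero in probability. If $\gamma<d$, then w.h.p.\ all $P$ cues are strict local minima.
\end{proposition}

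\begin{remark}[What the nonlinearity achieves]
Let $2-\ell<\gamma<2$ and $r>2-\ell$. The energy \eqref{eq:hidden} uses $N^{\gamma+o(1)}=o(N^2)$ binary connections and leaves $o(1)$ unstable sites per cue on average. By Theorem \ref{thm:mean}, every hierarchy with a quadratic effective energy leaves at least $N^{\ell-o(1)}$, whatever its depth, width and weights. A cue itself has only $N^{\ell+o(1)}$ active sites.
\end{remark}

\section{Proofs for the results in Section \ref{sec:results}}\label{sec:proofs}

We first collect properties of the dictionary. We then prove Proposition \ref{prop:site}, give the construction, and deduce the remaining statements. All inequalities are meant for large $N$.

\subsection{Properties of the dictionary}
We often use Chernoff's bounds, which hold for binomial and hypergeometric variables \cite{Hoef}. If such a variable $X$ has mean $(v+o(1))D$, then
\begin{equation}\label{eq:chernoff}
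\PP(X\ge tD)\le N^{-d\Lambda(t,v)+o(1)}\ \ (t>v),\qquad
\PP(X\le tD)\le N^{-d\Lambda(t,v)+o(1)}\ \ (t\le v).
\end{equation}
For $v=0$ the first bound means that $X<tD$ w.o.p. By \eqref{eq:chernoff}, a stroke is light with probability at most $N^{-\lambda}$, also conditionally on containing a given site. Hence w.h.p.\ there is no light stroke if $\gamma<d$. In every case,
\begin{equation}\label{eq:light}
\EE\,\#\{\text{sites in light strokes of }S_\alpha\}\le LDN^{-\lambda}\to0 .
\end{equation}

The next lemma is Vapnik's relative deviation inequality \cite{AS}, combined with Sauer's bound for half-spaces. Half-spaces may be open or closed.

\begin{lemma}\label{lem:vc}
Take $k$ i.i.d.\ points in $\mathbb R^N$ with law $\pi$, and let $\varepsilon>0$. With probability at least $1-4(2k+1)^{N+1}e^{-k\varepsilon/16}$, every half-space $H$ with $\pi(H)\ge\varepsilon$ contains at least $k\pi(H)/2$ of the points.
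\end{lemma}

For sets of sites $X,Y$, let $e(X,Y)$ count the triples $(j,\nu,j')$ with $j\in X\cap\xi^\nu$, $j'\in Y\cap\xi^\nu$ and $j\ne j'$.

\begin{lemma}\label{lem:dict}
The following hold w.h.p.
\begin{itemize}
\item[(D1)] Every stroke has at most $n^2$ sites, and every site lies in $(1+o(1))m$ strokes.
\item[(D2)] Every half-space of Bernoulli$(p)$ product measure $q\ge n^{-3}$ contains at least $qM/2$ strokes.
\item[(D3)] For all $X,Y$ we have $e(X,Y)\le Mp^2|X||Y|+n^3\sqrt{m|X||Y|}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\gamma>1$, Chernoff's bounds give (D1) and Lemma \ref{lem:vc} gives (D2). For (D3) we use the matrix Bernstein inequality \cite{Tropp}. For independent centred symmetric $N\times N$ matrices $X_\mu$ with $\|X_\mu\|\le R$ and $\|\sum_\mu\EE X_\mu^2\|\le v$, it states that
\[
\PP\Bigl(\Bigl\|\sum_\mu X_\mu\Bigr\|\ge t\Bigr)\le2N\exp\Bigl(-\frac{t^2}{2v+2Rt/3}\Bigr).
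\]
Apply it to the centred versions of $\xi^\mu(\xi^\mu)^{\top}\mathbf 1\{|\xi^\mu|\le n^2\}$, with $R=n^2$, $v=n^2m(1+D)$ and $t=n^3\sqrt m/3$. The truncation is inactive on (D1) and changes the expected sum by $o(1)$ in norm. Deleting the diagonal at most doubles the norm. Thus w.h.p.\ the off-diagonal part of $\sum_\mu\xi^\mu(\xi^\mu)^\top$ is within $n^3\sqrt m$ in norm of its mean, whose off-diagonal entries are $Mp^2$. Testing against the indicators of $X$ and $Y$ gives (D3).
\end{proof}

Call a stroke \emph{regular} if $\bigl||\xi^\mu|-1-D\bigr|\le D^{2/3}$, and \emph{short} if $|\xi^\mu|-1<D-D^{2/3}$. For a site $i$ put
\[
A_i=\{\mu:i\in\xi^\mu\},\qquad U_i=\bigcup_{\mu\in A_i}\xi^\mu\setminus\{i\},\qquad B_i=\{\nu\notin A_i:\xi^\nu\cap U_i\ne\emptyset\}.
\]
Let $U_i^*\subseteq U_i$ consist of the sites that lie in a short stroke of $A_i$. Let $B_i^*\subseteq B_i$ consist of the strokes that meet $U_i^*$ or have at least two sites in $U_i$.

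\begin{lemma}\label{lem:local}
Let $u<\infty$. There is a constant $C_0$ such that w.h.p., uniformly in $i$:
\begin{itemize}
\item[(D4)] all but $o(m)$ strokes of $A_i$ are regular, $|U_i|\sim mD$, $|B_i|\sim m^2D$ and $|B_i^*|=o(m^2D)$;
\item[(D5)] no stroke of $B_i$ has more than $C_0$ sites in $U_i$.
\end{itemize}
Moreover, for each fixed $i$, w.h.p.
\begin{itemize}
\item[(D6)] there are at most $mN^{-\ell/2}$ pairs $(\mu,j)$ such that $\mu\in A_i$, $j\in\xi^\mu\setminus\{i\}$ and $j$ lies in a second stroke of $A_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Here $mp=Mp^2\le N^{-\ell+o(1)}$. Condition on $A_i$, with $|A_i|\sim m$. Its strokes are independently irregular with probability $o(1)$. Each $j\ne i$ lies in $U_i$ independently with probability $(1+o(1))mp$. As $m$ grows polynomially, Chernoff's bounds give the first two claims of (D4) w.o.p., and hence also $|U_i^*|=o(mD)$.

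Now condition on the strokes of $A_i$ as well, and note that $|U_i|p\le N^{-\ell+o(1)}$. The other strokes are independent. Each lies in $B_i$ with probability $(1+o(1))|U_i|p$, and in $B_i^*$ with probability at most $|U_i^*|p+(|U_i|p)^2$. This gives the rest of (D4) w.o.p. Each has more than $C_0$ sites in $U_i$ with probability at most $(|U_i|p)^{C_0}$, so a union bound gives (D5) for large $C_0$. Finally, the count in (D6) has mean at most $NM^2p^4\le mN^{-\ell+o(1)}$, and Markov's inequality applies.
\end{proof}

By (D4), the variable $|S\cap B_i|$ has mean $L|B_i|/M=(u+o(1))D$ under $\QQ$.

\subsection{The lower bound for a single neuron}
Given any weights, we shall build two concepts that the neuron cannot both treat correctly. One contains a stroke through $i$. The other contains about $D$ strokes of $B_i$ instead, each carrying one neighbour of $i$. The remaining sites of these strokes could have weights that cancel the effect of the neighbours. The next lemma shows that such weights force a spread among the values of ordinary strokes. We then use that spread to undo the cancellation.

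For $0<u<\infty$ we have $m=N^{1-\ell+o(1)}$ and $M/L\sim m^2/u$. Put
\[
K=\lceil e^{\sqrt n}M/L\rceil=m^2N^{o(1)} .
\]

\begin{lemma}[Large weights force a spread]\label{lem:spread}
Let $0<u<\infty$ and assume (D1)--(D3). There is a constant $C=C(\ell)$ with the following property. If $w\in\mathbb R^N$ and all but at most $3K$ strokes $\nu$ satisfy $\langle w,\xi^\nu\rangle\in I:=[\tau,\tau+\Delta]$, then $|\tau|\le n^C\Delta$, and $|w_j|\le n^C\Delta$ for all but at most $25K/m$ sites $j$.
\end{lemma}

\begin{proof}
Call $\nu$ \emph{exceptional} if $\langle w,\xi^\nu\rangle\notin I$. For $q\ge0$ let $y_q=(2n^2+1)^q\Delta$ and $T_q=\{j:|w_j|>y_q\}$.

We first show that $|T_0|<N/n^3$. Otherwise pick $T'\subseteq T_0$ with $|T'|=\lceil N/n^3\rceil$. Take a fresh random stroke $\xi$ and condition on its coordinates outside $T'$. If their weighted sum is outside $I$, then $\langle w,\xi\rangle\notin I$ whenever $|\xi\cap T'|=0$. If it is inside $I$, then $\langle w,\xi\rangle\notin I$ whenever $|\xi\cap T'|=1$. So $\PP(\langle w,\xi\rangle\notin I)\ge(1-o(1))d/n^2$. This event is a union of two half-spaces. By (D2) there are at least $M/(6n^2)>3K$ exceptional strokes, a contradiction.

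Hence at most $2mN/n^3=o(M)$ strokes meet $T_0$, and some non-exceptional stroke avoids $T_0$. Its value has modulus at most $n^2\Delta$. So every point of $I$ has modulus at most $(n^2+1)\Delta$.

Now let $j\in T_{q+1}$. A stroke through $j$ with no other site in $T_q$ has a value of modulus greater than $y_{q+1}-n^2y_q\ge(n^2+1)\Delta$. It is therefore exceptional, and it arises in this way from only one $j$. Counting the strokes through the sites of $T_{q+1}$ gives
\[
\frac m2|T_{q+1}|\le3K+e(T_{q+1},T_q)\le3K+\frac m8|T_{q+1}|+\Bigl(\frac m8|T_{q+1}|+2n^6|T_q|\Bigr).
\]
Here we used (D3), the bound $Mp^2|T_q|\le md/n^2$, and the inequality of arithmetic and geometric means. Thus $|T_{q+1}|\le12K/m+(8n^6/m)|T_q|$. For $q_0=\lceil2/(1-\ell)\rceil$ this yields $|T_{q_0}|\le25K/m$, and we take $C=3q_0$.
\end{proof}

Step 1 below is a random version of the classical row-and-column trade from threshold logic; see \cite{TZ}.

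\begin{proof}[Proof of Proposition \ref{prop:site}]
Let first $0<u<\infty$. Fix a dictionary satisfying (D1)--(D6), and write $A,U,B$ for $A_i,U_i,B_i$. Let $s$ be a minimiser in \eqref{eq:a}. Fix weights $w\in\mathbb R^N$ with $w_i=0$ and a threshold $\theta_i$, and let $F$ be the family of $L$-sets at whose cue $i$ is unstable. We show that $\QQ(F)\ge N^{-a(u)-o(1)}$. All error terms are uniform in $w$ and $\theta_i$.

Put $v_\nu=\langle w,\xi^\nu\rangle$ and rank the strokes outside $A\cup B$ by this value. Let $V^+$ contain the top $K$, $V^-$ the bottom $K$, and $V^0$ the others. Let $[\tau,\tau+\Delta]$ be the smallest interval containing the values on $V^0$. As $|A|+|B|\le K$, Lemma \ref{lem:spread} applies. With $y=n^C\Delta$ and $T=\{j:|w_j|>y\}$, it gives
\[
|\tau|\le y,\qquad|T|\le mN^{o(1)} .
\]

\emph{Step 1: rows and columns.} Let $k=\lfloor D+D^{2/3}\rfloor$, and draw $\mu_1,\dots,\mu_k$ independently and uniformly from the regular strokes of $A$. Form a $k\times k$ array whose row $l$ lists the sites of $\xi^{\mu_l}\setminus\{i\}$, padded with blanks, in an independent uniformly random order. Give site $j$ the weight $w_j$ and blanks the weight zero.

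The row sums and the column sums have the same total, so some column sum is at least some row sum. The law of the array is invariant under permutations of the rows and of the columns. Therefore
\begin{equation}\label{eq:trade}
\PP(\text{sum of column }1\ge v_{\mu_1})\ge k^{-2}.
\end{equation}
The entries of column 1 are independent, and their expected number of blanks is at most $2D^{2/3}$. So the column has more than $D^{3/4}$ blanks with probability $o(k^{-2})$.

\emph{Step 2: from sites to strokes.} For each non-blank entry $j_l$ of column 1, independently choose a uniform stroke $\nu_l$ through $j_l$. By (D1) and (D4), each possible triple $(\mu,j,\nu)$ appears in row $l$ with probability $(1+o(1))/(m^2D)=(1+o(1))/|B|$.

Call a triple \emph{clean} if $j$ lies in no stroke of $A$ other than $\mu$, $\nu\ne\mu$, and $\xi^\nu\cap(U\cup T)=\{j\}$. For a clean triple, $\nu$ belongs to $B$, it determines $j$ and $\mu$, and $v_\nu\ge w_j-n^2y$. By (D6), (D1) and (D3), the number of other triples is at most
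\[
2m^2N^{-\ell/2}+2mn^2+e(U,U\cup T)\le m^2N^{-\ell/2+o(1)}+m^{3/2}N^{o(1)} .
\]
Hence all triples are clean with probability $1-o(k^{-2})$.

By \eqref{eq:trade} and the pigeonhole principle, there is a deterministic $k'\in[k-D^{3/4},k]$ for which the following event $\mathcal G_0$ has probability at least $2k^{-3}$: column 1 has exactly $k'$ non-blank entries, all their triples are clean, and
\begin{equation}\label{eq:carriers}
\sum_lv_{\nu_l}\ge v_{\mu_1}-kn^2y .
\end{equation}

\emph{Step 3: two conflicting concepts.} Put $h=\lceil n^{C+4}\rceil$. Independently of the above, choose a uniform set $R$ of $L-k'-h$ strokes subject to having none in $A$, $\lfloor sD\rfloor$ in $B$, and $\lfloor KL/M\rfloor$ in each of $V^+$ and $V^-$. Using further independent uniform draws, define
\begin{align*}
S^-&=R\cup\{\text{the strokes }\nu_l\}\cup\{h\text{ draws from }V^+\},\\
S^+&=R\cup\{\mu_1\}\cup\{h+k'-1\text{ draws from }V^-\}.
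\end{align*}
Two strokes \emph{collide} if they have the same index or share a site. Let $\mathcal G$ be the event that $\mathcal G_0$ holds and that, in each of $S^-$ and $S^+$, no added stroke collides with another added stroke or with a member of $R$.

A given stroke collides with at most $2mn^2+1$ strokes. Any given stroke belongs to $R$ with probability at most $N^{o(1)}/m^2$. The same bound holds for its being a particular draw from $V^\pm$, or the stroke of a clean triple in a particular row. The strokes added to one set are independent of each other and of $R$, and there are $N^{o(1)}$ of them. Thus $\PP(\mathcal G_0\setminus\mathcal G)\le N^{o(1)}/m$, and $\PP(\mathcal G)\ge k^{-3}$.

On $\mathcal G$ both sets have $L$ elements, and the added strokes contribute additively to the field. By \eqref{eq:carriers},
\begin{align*}
\langle w,\eta(S^-)\rangle-\langle w,\eta(S^+)\rangle&\ge-kn^2y+h(\tau+\Delta)-(h+k'-1)\tau\\
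&\ge h\Delta-k(n^2+1)y\ge0 .
\end{align*}
But $i\in\eta(S^+)$ and $i\notin\eta(S^-)$, so $i$ cannot be stable at both cues. Consequently,
\begin{equation}\label{eq:oneof}
\PP(\mathcal G,\,S^-\in F)+\PP(\mathcal G,\,S^+\in F)\ge k^{-3}.
\end{equation}

\emph{Step 4: change of measure.} Fix one of the two signs, and let $V$ range over the five classes $A,B,V^+,V^-,V^0$. On $\mathcal G$, the set $S^\pm$ has a deterministic number $t_V$ of strokes in $V$, of which $z_V$ were added to $R$. The probability that $\mathcal G$ holds and the added strokes form a prescribed ordered list is at most $N^{o(1)}\prod_V|V|^{-z_V}$. For $S^+$ this follows from (D4). For $S^-$ it follows from Step 2 and $\binom{k}{k'}(1+o(1))^{k'}=N^{o(1)}$.

A given set $S$ with class sizes $t_V$ contains $\prod_Vt_V!/(t_V-z_V)!$ such lists, and each of them determines $R$. Hence
\[
\PP(\mathcal G,\,S^\pm=S)\le N^{o(1)}\prod_V\frac{t_V!}{(t_V-z_V)!\,|V|^{z_V}}\binom{|V|}{t_V-z_V}^{-1}
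\le N^{o(1)}\prod_V\binom{|V|}{t_V}^{-1}=\frac{N^{o(1)}}{q^\pm}\,\QQ(\{S\}),
\]
where
\[
q^\pm=\frac{\prod_V\binom{|V|}{t_V}}{\binom ML}=\frac{\prod_V\PP\bigl(\Bin(|V|,L/M)=t_V\bigr)}{\PP\bigl(\Bin(M,L/M)=L\bigr)} .
\]
For $V\in\{V^+,V^-,V^0\}$, the number $t_V$ differs from $|V|L/M$ by at most a power of $n$, which is less than a standard deviation. By the local limit theorem, the factor of $V^0$ and the denominator are both of order $L^{-1/2}$, and the factors of $V^\pm$ are of order $e^{-\sqrt n/2}=N^{-o(1)}$.

The factor of $A$ is $1-o(1)$ for $S^-$, and $(1+o(1))Lp=N^{\ell-1+o(1)}$ for $S^+$. By Stirling's formula, the factor of $B$ is $N^{-d\Lambda(s+1,u)+o(1)}$ for $S^-$ and $N^{-d\Lambda(s,u)+o(1)}$ for $S^+$. So $q^\pm\ge N^{-a(u)-o(1)}$ for both signs. Summing over $S\in F$ and using \eqref{eq:oneof} gives $\QQ(F)\ge N^{-a(u)-o(1)}$.

\emph{The case $u=\infty$.} Let $M'=\lceil u_c/(Lp^2)\rceil\le M$. A uniform $L$-set can be drawn by first choosing a uniform sub-dictionary of size $M'$. Hence $\varepsilon_i$ is at least the average of the corresponding minima over all such sub-dictionaries. By the case just treated, each of these minima is w.h.p.\ at least $N^{-(1-\ell)-\delta/2}$. By Markov's inequality, w.h.p.\ this holds for at least half of them.
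\end{proof}

\subsection{The construction}
The network is a sum of two parts. The first depends only on the dictionary. It is a Willshaw matrix \cite{Will} of the strokes, with larger weights on short strokes.

\begin{lemma}[Base network]\label{lem:base}
Let $0<b<a(u)$. There is $\sigma>0$ such that w.h.p.\ the dictionary admits a symmetric network with $|J_{ij}|\le1/(\kappa D)$, and events $F_i$ with $\QQ(F_i)\le N^{-b}$, such that for every $i$:
\begin{itemize}
\item[(a)] $(2\eta_i-1)g_i(\eta)\ge\sigma$ if $S\notin F_i$ and $S$ has no light stroke through $i$;
\item[(b)] $(2\eta_i-1)g_i(\eta)\ge-n^2$ w.o.p.\ under $\QQ$.
\end{itemize}
If $u\ge u_c$, the condition on light strokes in (a) can be dropped.
\end{lemma}

\begin{proof}
For $u\ge u_c$ take $J=0$, $\theta_i=\sigma=1$ and $F_i=\{i\in\eta\}$. Then $\QQ(F_i)\le2Lp$ by (D1).

Let $0<u<u_c$. The minimum in \eqref{eq:a} is attained on $[\max\{u-1,0\},u]$, where the first term increases and the second decreases. At $s=u$ the first is the larger. So either the two terms agree at the minimiser, or the first is larger on the whole interval. The latter forces $u<1$ and the minimiser $s=0$. In both cases the minimiser satisfies
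\begin{equation}\label{eq:s}
u-1<s\le u,\qquad d\Lambda(s+1,u)=a(u),\qquad s=0\ \text{ or }\ 1-\ell+d\Lambda(s,u)=a(u).
\end{equation}
For $u=0$ take $s=0$. Choose $\sigma>0$ so small that $1+s-5\sigma>u$ and $d\Lambda(1+s-5\sigma,u)>b$.

Put $\theta_i=1+s-3\sigma$. For $i\ne j$, let $J_{ij}=1/(\kappa D)$ if some short stroke contains both sites. Otherwise let $J_{ij}=1/D$ if some stroke contains both, and $J_{ij}=0$ if none does.

\emph{False positives.} If $i\notin\eta$, then $S\cap A_i=\emptyset$, and (D5) gives
\begin{equation}\label{eq:fp}
g_i(\eta)\le\frac{|S\cap B_i|}{D}+\frac{C_0|S\cap B_i^*|}{\kappa D}-\theta_i .
\end{equation}
By (D4) and \eqref{eq:chernoff}, the second term is at most $\sigma$ w.o.p., and the first exceeds $1+s-5\sigma$ with probability $o(N^{-b})$. Outside these two events, $g_i(\eta)\le-\sigma$.

\emph{False negatives.} Suppose that $S$ contains a stroke $\mu\in A_i$ that is not light. Its sites contribute at least $1-o(1)$ to the field, whether or not it is short. Thus $g_i(\eta)\ge\sigma$ unless $\eta$ covers fewer than $sD$ sites of $U_i\setminus\xi^\mu$. This cannot happen if $s=0$.

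If $s>0$, condition on $\mu\in S$ and draw the other $L-1$ strokes one at a time. As long as fewer than $sD$ sites of $U_i\setminus\xi^\mu$ are covered, at most $2m(sD+n^2)=o(|B_i|)$ strokes meet a covered site of $U_i$. Every other stroke of $B_i$ is still available and covers a new site of $U_i$. So each draw succeeds with conditional probability at least $(1-o(1))|B_i|/M$. We compare with a binomial variable, use \eqref{eq:chernoff} and \eqref{eq:s}, and sum over $\mu\in A_i$. The failure probability is at most
\[
\frac{2mL}{M}\,N^{-d\Lambda(s,u)+o(1)}=N^{-a(u)+o(1)} .
\]

Let $F_i$ be the union of these failure events. This proves (a). For (b), use $g_i\ge-\theta_i$ if $i\in\eta$. If $i\notin\eta$, use \eqref{eq:fp} and the fact that $|S\cap B_i|\le n^2$ w.o.p.
\end{proof}

The second part repairs the mistakes of the first, and it keeps the couplings symmetric. It is a Hebbian covariance rule \cite{TF}, centred at the individual site frequencies as in \cite{KT}. As in perceptron learning, it is applied only where a mistake may occur.

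\begin{lemma}[Repair]\label{lem:repair}
Fix $\delta>0$ and a dictionary satisfying (D1) and (D2). Let $F_1,\dots,F_N$ be events with $\QQ(F_i)\le\varepsilon$, where $P\varepsilon\le N^{1-\delta}$. Then w.h.p.\ there is a symmetric network with couplings of size $o(1/n)$ whose fields $\varphi_i$ satisfy, uniformly in $\alpha$ and $i$,
\[
\bigl(2\eta_i(S_\alpha)-1\bigr)\varphi_i(\eta(S_\alpha))\ge2n^2\,\mathbf 1\{S_\alpha\in F_i\}-o(1).
\]
\end{lemma}

\begin{proof}
Let $f_j=\QQ(j\in\eta)\le2Lp$. Row $i$ will ignore the sites in
\[
X_i=\{i\}\cup\{j:\QQ(F_i\cap\{j\in\eta\})>10\varepsilon Ln^2/N\}.
\]
Every cue has at most $Ln^2$ sites, so $|X_i|\le1+N/10$. Put
\[
c_i(S)=(2\eta_i-1)\mathbf 1\{S\in F_i\},\qquad G_{ij}(S)=c_i(S)\,\eta_j\,\mathbf 1\{j\notin X_i\},\qquad H(S)=\frac{16n^2}{L}\bigl(G(S)+G(S)^\top\bigr).
\]
Define
\[
W=\sum_{\alpha=1}^P\bigl(H(S_\alpha)-\EE_\QQ H\bigr),\qquad\varphi_i(x)=\sum_jW_{ij}(x_j-f_j).
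\]
The matrix $W$ is symmetric with zero diagonal. Fix $\alpha$ and $i$, write $\eta=\eta(S_\alpha)$, and split $W=H(S_\alpha)+W'$. Then $W'$ is independent of $S_\alpha$.

\emph{The other concepts.} We have $|G_{ij}|\le1$ and $P\,\EE_\QQ|G_{ij}|\le10Ln^2N^{-\delta}$. Bernstein's inequality shows that w.o.p.
\[
\max_{j,j'}|W'_{jj'}|\le\zeta:=N^{o(1)}\bigl(N^{-\delta/2}L^{-1/2}+L^{-1}\bigr).
\]
This also gives the claimed bound on the couplings. Given such a $W'$, the sum $\sum_jW'_{ij}(\eta_j-f_j)$ has mean zero. It changes by at most $2n^2\zeta$ when one stroke of $S_\alpha$ is exchanged. Expose the $L$ strokes in turn and apply the Azuma--Hoeffding inequality. It follows that w.o.p.\ the sum has modulus at most $n\sqrt L\cdot2n^2\zeta=o(1)$.

\emph{The concept itself.} The contribution of $H(S_\alpha)$ to $(2\eta_i-1)\varphi_i(\eta)$ is
\[
\frac{16n^2}{L}\Bigl(\mathbf 1\{S_\alpha\in F_i\}\sum_{j\in\eta\setminus X_i}(1-f_j)+\eta_i\sum_{j:\,i\notin X_j}c_j(S_\alpha)(\eta_j-f_j)\Bigr).
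\]
Every term of the second sum is nonnegative, and $1-f_j\ge1/2$. So it remains to show that $|\eta\setminus X_i|\ge L/4$ w.o.p. Draw the strokes of $S_\alpha$ one at a time. At each stage, $X_i$ and the sites covered so far form a set of size at most $N/5$. Having a site outside this set is a half-space condition of measure $1-o(1)$. By (D2) at least $M/3$ strokes satisfy it, and none of them has been drawn yet. Hence $|\eta\setminus X_i|$ dominates $\Bin(L,1/3)$, which is at least $L/4$ w.o.p.

A union bound over the polynomially many pairs $(\alpha,i)$ completes the proof.
\end{proof}

\subsection{Proofs of the capacity results}
Site $i$ is unstable at $x$ exactly when the point $(2x_i-1)\bigl((x_j)_{j\ne i},-1\bigr)\in\mathbb R^N$ lies in a half-space determined by the network. We apply Lemma \ref{lem:vc} conditionally on the dictionary and take a union bound over $i$. For each $\delta>0$ this shows that w.h.p.
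\begin{equation}\label{eq:transfer}
\text{each }i\text{ with }P\varepsilon_i\ge N^{1+\delta}\text{ is unstable at }P\varepsilon_i/2\text{ or more cues, in every network.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:all}]
(i) Choose $b>0$ with $r-1<b<r^*-1$ and apply Lemma \ref{lem:base}. If $\gamma<d$ or $u\ge u_c$, light strokes play no role. Otherwise $m\le N^{1-\ell+o(1)}$. The number of light strokes through $i$ is then binomial with mean at most $mN^{-\lambda}\le1$, so w.h.p.\ it is at most $n^2$ for every $i$. We add to $F_i$ the event that $S$ contains one of them. Its probability is at most $n^2L/M\le N^{-b}$, because $b<\gamma-\ell$.

Now apply Lemma \ref{lem:repair} with $\varepsilon=2N^{-b}$ and add the two networks. By (a) and (b) of Lemma \ref{lem:base}, w.h.p.\ the left-hand side of \eqref{eq:stable} is at least $\sigma/2$ for all sites and all cues. All couplings have modulus at most $2/(\kappa D)$. So for small $c$, flipping $cn$ sites changes the sign of no field.

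(ii) If $r>1+a(u)$, combine Proposition \ref{prop:site} with \eqref{eq:transfer}. It remains to treat $\gamma>d$ and $r>1+\gamma-\ell$. The numbers of empty strokes and of one-site strokes are binomial with means $N^{\gamma-d+o(1)}$. So w.h.p.\ there are $\mu,\nu,i$ with $\xi^\mu=\{i\}$ and $\xi^\nu=\emptyset$.

For every $(L-1)$-set $R$ disjoint from $A_i\cup\{\nu\}$, the cues of $R\cup\{\mu\}$ and $R\cup\{\nu\}$ differ exactly at $i$. Thus $i$ is unstable at one of them. Since $L|A_i|/M\to0$, there are $(1-o(1))\binom{M-1}{L-1}$ such sets $R$. Hence $\varepsilon_i\ge L/(2M)$, and \eqref{eq:transfer} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Let $0<b<a(u)$, and let $Y$ be the average over $\alpha$ of the number of sites in light strokes of $S_\alpha$. By \eqref{eq:light}, $Y\to0$ in probability. The base network gives, w.h.p.,
\[
Z_P\le Y+\frac1P\sum_{\alpha,i}\mathbf 1\{S_\alpha\in F_i\}.
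\]
Given the dictionary, the last term has mean at most $N^{1-b}$. By Markov's inequality, this proves (i) when $a(u)>1$, and also the upper bound in (ii). If $r<1+a(u)$, take $b>r-1$ and add the network of Lemma \ref{lem:repair}. Then $Z_P\le Y$ w.h.p., which completes (i).

For the lower bound in (ii), let $0<\delta<(r-1-a(u))/2$. By Proposition \ref{prop:site}, symmetry and Markov's inequality, w.h.p.\ at least $N/2$ sites satisfy $\varepsilon_i\ge N^{-a(u)-\delta}$. By \eqref{eq:transfer}, every network then leaves at least $N^{1-a(u)-\delta}/4$ unstable sites per cue on average.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hidden}]
For binary $x$, the energy $E(x)$ is $|x|/2$ minus the number of non-light strokes contained in $x$. Switching off a site of a non-light stroke of $S_\alpha$ therefore raises the energy of $\eta(S_\alpha)$. Switching on a site also raises it, unless some stroke outside $S_\alpha$ has at least $\kappa D-1$ sites in $\eta(S_\alpha)$.

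As in the false-positive estimate of \cite{HHL}, we condition on $S_\alpha$ and its strokes. We have $|\eta(S_\alpha)|\le Ln^2$ w.o.p., and then such a stroke exists with probability at most $M(Ln^2p)^{\kappa D-1}\le e^{-cn^2}$ for some $c>0$. So w.h.p., for all $\alpha$, only sites in light strokes of $S_\alpha$ can be unstable. The two claims follow from \eqref{eq:light} and from the absence of light strokes when $\gamma<d$.
\end{proof}

\section{Concepts with Fixed Size}

The principal setting of \cite{HHL} has $L$ fixed. There the hierarchical network retrieves a given concept whenever $r<\gamma L$; see \cite[Corollary 5.3(i) and Proposition 5.5]{HHL}. The condition $MLp^2\asymp1$ now corresponds to $\gamma=2$. For the criterion of Theorem \ref{thm:mean}, simpler arguments confirm that this is the transition.

\begin{proposition}
Fix $L\ge1$, and let $M=N^{\gamma+o(1)}$ and $P=N^{r+o(1)}$ with $\gamma,r>0$.
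\begin{itemize}
\item[(i)] If $\min\{\gamma,r\}<2$, then $Z_P\to0$ in probability.
\item[(ii)] If $\min\{\gamma,r\}>2$, then $Z_P\ge LD/10$ w.h.p., even if asymmetric networks are allowed.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Condition on the concepts. They use at most $\min\{M,PL\}\le N^{2-2c}$ strokes for some $c\in(0,1/2)$. For $i\ne j$, let $J_{ij}=1$ if a used stroke contains both sites, and $J_{ij}=0$ otherwise. Let $\theta_i=D/4$.

The set $\{j:J_{ij}=1\}$ has at most $N^{1-c}$ elements w.o.p. As in the proof of (D5), w.h.p.\ for all $i$, no used stroke avoiding $i$ has more than a constant number $C_0$ of sites in it. Every inactive site of a cue then receives input at most $LC_0<\theta_i$. An active site receives more than $\theta_i$ if it lies in a stroke of the concept with more than $D/2$ sites. By \eqref{eq:chernoff}, the expected number of other active sites per cue tends to zero.

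(ii) Choose $\rho$ with $2<\rho<\min\{\gamma,r\}$, put $P_0=\lceil N^\rho\rceil$, and form $\lfloor P/P_0\rfloor$ disjoint blocks of $P_0$ concepts. A concept shares a stroke with another one in its block with probability at most $P_0L^2/M=o(1)$. So w.h.p.\ a given block has at least $P_0/2$ concepts that share none.

Given the concepts, the cues of these are i.i.d.\ with independent Bernoulli$(f)$ coordinates, where $f=1-(1-p)^L\sim Lp$. Coordinate $i$ is independent of the field at $i$, so in any fixed network site $i$ is unstable with probability at least $f$. Since $P_0f\ge N^{\rho-1}$, Lemma \ref{lem:vc} shows that w.h.p., in every network, every site is unstable at $fP_0/4$ or more cues of the block. By Markov's inequality, w.h.p.\ at least half of the blocks have this property. Hence $Z_P\ge(1-o(1))Nf/8\ge LD/10$.
\end{proof}

The proof of the first claim of Proposition \ref{prop:hidden} applies unchanged to fixed $L$, with $\kappa=1/2$. Thus for $\min\{\gamma,r\}>2$ the nonlinear stroke layer leaves $o(1)$ unstable sites per cue on average, while under every quadratic energy this average is at least a constant multiple of the size of a cue.

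\end{document}
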